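# Gradient Descent Converges Linearly up to the Critical Stepsize in Shallow Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider gradient descent (GD) on a depth-2 linear network with one input and one output. The critical stepsize for convergence is known exactly, but global rates were available only below about 2/sharpness. We prove linear convergence, with a non-asymptotic iteration bound, for every stepsize below the critical one and every initialization outside an explicit null set. On a range reaching well into the Edge of Stability, we determine the rate from the initialization up to absolute constants. For Gaussian initialization we give a high-probability bound on the whole range. We also find the sharp threshold up to which GD is guaranteed to select a flatter minimum than gradient flow (GF).

## 1 Introduction

Neural networks are routinely trained with stepsizes for which the loss does not decrease monotonically. The simplest model of this behavior is

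$$
\min_{a,b\in\mathbb R^d}\ L(a,b):=\tfrac12\,(a^\top b-\Phi)^2,\qquad \Phi>0. \tag{1}
$$

Write $\varepsilon=a^\top b-\Phi$ and $\lambda=\|a\|^2+\|b\|^2$, with subscripts for time. Beneventano and Woodworth (2025) give a linear rate for GD on (1) when

$$
\eta<\min\Big\{\frac1{2|\varepsilon_0|},\ \frac{2}{\sqrt{\lambda_0^2+4\Phi^2}}\Big\}, \tag{2}
$$

and point out that larger stepsizes can be very slow. Liang and Montúfar (2025) later found the critical stepsize

$$
\eta^*=\min\Big\{\frac1\Phi,\ \frac4{\Lambda_0}\Big\},\qquad \Lambda:=\frac{\lambda+\sqrt{\lambda^2-16\Phi\varepsilon}}2 .
$$

For almost every initialization, GD converges to a minimizer if $\eta<\eta^*$ and fails to if $\eta>\eta^*$. Their theorem has no rate. We study the speed and the limit of GD for all $\eta<\eta^*$.

### Main Contributions

**1. Convergence of Gradient Descent.** Convergence is linear for all $\eta<\eta^*$, and we bound the number of iterations with loss above $\delta$ (Theorem 2). The bound involves two quantities of the trajectory. We control both in closed form when

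$$
\eta\le\eta_1:=\min\Big\{\frac{0.95}\Phi,\ \frac{2\sqrt2}{\Lambda_0}\Big\},
$$

a range that contains (2). For all $\eta<\eta^*$ we control them with high probability (Theorem 3).

**2. Location of Convergence.** GD ends at a flatter minimum than GF whenever $\eta\Lambda_0\le2\sqrt2$, and this constant is optimal. We also give two-sided estimates for the final sharpness, its distance from $2/\eta$, and the final imbalance (Theorem 1).

**Key Implications.**

(i) *The slow phase always ends.* No trajectory approaches a minimizer of sharpness exactly $2/\eta$ without landing on it.

(ii) *Its length can be predicted.* For $\eta\le\eta_1$, GD stops close to the stability threshold only if it starts close to it with a small residual.

(iii) *Chaos is short-lived.* Under random initialization, the chaotic phase at near-critical stepsizes lasts only logarithmically many steps.

**Technical Overview.** The quantity $\Lambda$ decreases along GD. Its decrements vanish with the residual, so this alone allows the sharpness to stall at $2/\eta$. We show that an *energy*, the squared distance of $\Lambda$ from $2/\eta$ plus a multiple of the loss, changes only by a constant factor during the whole passage through the threshold. The trajectory must therefore overshoot, and the overshoot sets the linear rate.

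## 2 Related Work

Large-stepsize training is described by the catapult mechanism (Lewkowycz et al., 2020) and the Edge of Stability (Cohen et al., 2021). For (1), Wang et al. (2022) prove convergence and balancing beyond 2/sharpness, without a rate. Kreisler et al. (2023) show, under conditions, that GD on scalar networks decreases the sharpness of the associated GF solution. The same mechanism underlies Theorem 1(a), where our contribution is the optimal threshold.

The closest works are Beneventano and Woodworth (2025), whose two theorems we strengthen, and Liang and Montúfar (2025), to whom $\Lambda$ and its monotonicity are due. Moon (2026) expresses this monotonicity through an identity equivalent to (7) below, extends it to rank-one factorization, and proves convergence to period-two orbits for $1<\eta\Phi<\sqrt5-1$. The convergence theorems of these last two papers are qualitative.

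Rates at the Edge of Stability are known locally. MacDonald et al. (2025) and MacDonald and Vidal (2026) treat more general least-squares problems, for initializations sufficiently close to the minimizers and stepsizes sufficiently close to the stability threshold. Hofmann (2026) derives a selection law for the endpoint of the two-factor model near the edge. The exchange between oscillation and sharpness behind our energy is the self-stabilization of Damian et al. (2023). Our estimates are specific to (1), but they are global.

For matrix-valued linear networks, linear rates are known under stepsize restrictions that ensure descent (Xu et al., 2023; Zhang and Peyré, 2026).

## 3 Preliminaries

The letters $c,C$ denote positive absolute constants, independent of $d$, $\Phi$, $\eta$ and the initialization. We write $X\asymp Y$ for $cY\le X\le CY$, and $\log_+=\max\{\log,0\}$.

**Residuals and norm.** One step of GD is

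$$
a_{t+1}\pm b_{t+1}=(1\mp\eta\varepsilon_t)(a_t\pm b_t). \tag{3}
$$

At a minimizer, both $\lambda$ and $\Lambda$ equal the sharpness, that is, the top eigenvalue of $\nabla^2L$.

**The imbalance.** Let $Q_i$ be the difference of the squares of the $i$-th coordinates of $a$ and $b$. Let $Q=\sum_i|Q_i|$ and $B=\|a+b\|\,\|a-b\|$. Then $Q\le B$ and $\lambda^2=B^2+4(a^\top b)^2$. By (3), a step multiplies $Q_i$ by $1-\eta^2\varepsilon_t^2$ and $B$ by $|1-\eta^2\varepsilon_t^2|$.

GF conserves $B$. With $B$ fixed, $\varepsilon$ is an increasing function of $\|a+b\|$ with one positive zero, which attracts the flow. So if $a_0\ne-b_0$, GF converges to a minimizer of sharpness $\lambda_{\rm GF}=\sqrt{B_0^2+4\Phi^2}$.

**Regular trajectories.** A trajectory is *regular* if no iterate has $a=-b$ and no iterate is a minimizer with $\lambda\ge2/\eta$. The first event traps GD on the subspace $a=-b$, and the second ends training in finitely many steps.

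For each $\eta$, almost every initialization is regular. Indeed, $\varepsilon_t$ and $\|a_t+b_t\|^2$ are polynomials in $(a_0,b_0)$ that do not vanish when $a_0=b_0$ and $\eta\varepsilon_0>2$.

## 4 Location of Convergence

**Theorem 1.** *Let $\eta<\eta^*$. Every regular trajectory converges to a minimizer, and its sharpness satisfies $\lambda_\infty<2/\eta$. Moreover:*

*(a) If $\eta\Lambda_0\le2\sqrt2$, then $\lambda_\infty\le\lambda_{\rm GF}$, strictly if $\varepsilon_0B_0\ne0$. This fails if $2\sqrt2$ is replaced by any larger constant.*

*(b) If $\eta\le\eta_1$, then*

$$
\lambda_\infty\asymp\Phi+|1-\eta^2\varepsilon_0^2|\,B_0,
\qquad
\frac2\eta-\lambda_\infty\asymp\Big|\frac2\eta-\lambda_0\Big|+|\varepsilon_0| .
$$

*(c) If $\eta\Lambda_0<2/3$, then $Q_i(\infty)=e^{-D}Q_i(0)$ for all $i$, where*

$$
\eta I\le D\le\frac{\eta I}{1-\frac32\eta\Lambda_0},
\qquad
I=\frac{\lambda_0-\lambda_{\rm GF}}4+\frac\Phi2\log\frac{\lambda_{\rm GF}+2\Phi}{\|a_0+b_0\|^2}.
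$$

Convergence is proved in Appendix C and parts (a)–(c) in Appendix D.

The second estimate in (b) cannot extend up to $\eta^*$. Arbitrarily near the boundary $\eta\Lambda_0=4$, the final sharpness falls in any given subinterval of $(2\Phi,2/\eta)$ on a set of positive measure (Liang and Montúfar, 2025, Theorem 2).

> **Takeaway 1:** For $\eta\le\eta_1$, GD preserves its distance from the minimizers of sharpness $2/\eta$, measured in $(\lambda,\varepsilon)$, up to a constant factor.

**Quantifying the Implicit Regularization.** Part (c) determines $D$ with relative error $O(\eta\Lambda_0)$, uniformly in the initialization. It also shows that $D\to\infty$ as $a_0+b_0\to0$. Hence the bound $D<\sqrt\eta\,\varepsilon_0^2/\Phi$ in Theorem 1 of Beneventano and Woodworth (2025) needs an additional assumption that keeps $a_0+b_0$ away from zero.

## 5 Speed of Convergence

Let $N(\delta)$ be the total number of iterations with $L(a_t,b_t)>\delta$. In particular, $L\le\delta$ at some time $T\le N(\delta)$. Put $\ell=\log(2+\Lambda_0^2/\delta)$.

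**Theorem 2.** *Let $\eta<\eta^*$ and let the trajectory be regular. Then*

$$
\kappa:=1-|1-\eta\lambda_\infty|>0,\qquad \omega:=\inf_t\|a_t+b_t\|^2>0,
$$

*and $|\varepsilon_{t+1}|=(1-\kappa+o(1))\,|\varepsilon_t|$. For every $\delta>0$,*

$$
N(\delta)\le C\Big[\Big(\frac1\kappa+\log\frac8{4-\eta\Lambda_0}\Big)\ell+\frac1{\eta\lambda_\infty}\log_+\frac\Phi\omega\Big]. \tag{4}
$$

*If $\eta\Lambda_0\le2\sqrt2$, then $\omega$ may be replaced by $\omega_1=(1-\eta\varepsilon_0)^2\|a_0+b_0\|^2$.*

*If $\eta\le\eta_1$, every initialization with $\varepsilon_0\ne0$ and $\omega_1>0$ is regular, and*

$$
N(\delta)\le C\Big[\frac{\ell+\log_+(\Phi/\omega_1)}{\eta\,(\Phi+|1-\eta^2\varepsilon_0^2|B_0)}+\frac{\ell}{|2-\eta\lambda_0|+\eta|\varepsilon_0|}\Big]. \tag{5}
$$

Both $\kappa$ and $\omega$ have to appear in (4).

- If $\kappa\le1/2$ and no $\varepsilon_t$ vanishes, the asymptotic rate gives $N(\delta)\ge c\,\ell/\kappa$ for small $\delta$. By Theorem 1(b), the coefficient of $\ell$ in (5) is then optimal up to a constant for each individual initialization.
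- By (3) and Lemma 1 below, $\|a+b\|^2$ grows by at most $e^{\eta\Lambda_0}$ per step. Also $L\ge\Phi^2/8$ while $\|a+b\|^2\le2\Phi$. Hence $N(\delta)\ge(\eta\Lambda_0)^{-1}\log_+(\Phi/\omega)$ for $\delta<\Phi^2/8$.

To compare with Beneventano and Woodworth (2025), assume (2) and let $\bar\eta=\min\{\eta,\,2/\sqrt{\lambda_0^2+4\Phi^2}-\eta\}$. Their rate is at most $\bar\eta(Q(0)+\Phi)$, and both denominators in (5) are at least a constant times this number. Unlike $\bar\eta$, they do not vanish as $\eta\to2/\sqrt{\lambda_0^2+4\Phi^2}$.

> **Takeaway 2:** Below the critical stepsize, the Edge of Stability can make the linear rate small, but it never makes convergence sublinear.

### Near-Critical Case

Beyond $\eta_1$, the quantities $\kappa$ and $\omega$ can depend sensitively on the initialization. A random perturbation controls them.

**Theorem 3.** *Let $(a_0,b_0)$ be Gaussian with arbitrary mean and covariance $\sigma^2I_{2d}$. Put $K=1+1/(\eta\sigma^2)$, let $0<\alpha\le1/2$, and suppose $\eta\Phi\le0.95$. Outside an event of probability at most $\alpha$, the condition $\eta<\eta^*$ implies $2-\eta\lambda_\infty\ge c\,(\alpha/K)^{1/2}$ and*

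$$
N(\delta)\le C\Big[\Big(\frac K\alpha\Big)^{1/2}\ell+\frac{\ell+\log(K/\alpha)}{\eta\Phi}\Big]\qquad\text{for all }\delta>0 .
$$

*For $0.95<\eta\Phi<1$, the same holds with $c$, $C$ and the exponent $1/2$ replaced by positive constants depending only on $\eta\Phi$.*

The bound does not deteriorate as $\eta\Lambda_0\to4$. For $\eta\Phi\le0.95$ the exponent of $\alpha$ is optimal: by Theorem 1(b), any fixed Gaussian gives the event $2-\eta\lambda_\infty\le\zeta$ probability at least of order $\zeta^2$.

## 6 Proof Sketch

Let $R=\eta\Lambda/2$, so that the stability threshold is $R=1$. Let $g=1-R_\infty$ be the final overshoot and $h$ a small multiple of $g$. Since $R$ decreases, training passes through four phases in order.

1. **Chaotic, $R>\sqrt2$.** Small residuals grow geometrically, and each large residual multiplies $2-R$ by a constant.
2. **Unstable, $1+h<R\le\sqrt2$.** Small residuals grow at a rate of order $R-1$, once an alternating term is summed by parts.
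3. **Edge, $|R-1|\le h$.** The energy is at least $cg^2$, so the residual cannot be small. Each step lowers $R$ by at least $cg^2$, and the phase ends in $O(1/g)$ steps.
4. **Stable, $R<1-h$.** After GD leaves the saddle, an asymmetric version of $|\varepsilon|$ contracts at every step.

For Theorem 3, we show that the probability of remaining in Phase 1 decays geometrically and that the exit point has a bounded density. The deterministic bounds then apply from the exit point.

## 7 Conclusion

GD on (1) converges linearly on the whole range $\eta<\eta^*$. Up to $\eta_1$, its rate and final sharpness follow from the initialization up to constants. The guarantee of a flatter minimum than GF ends exactly at $\eta\Lambda_0=2\sqrt2$.

**Future work.** We have not computed the absolute constants or optimized the number $0.95$, and we do not determine the best exponent in Theorem 3 when $\eta\Phi>0.95$. Rank-one factorization, where an analogue of $\Lambda$ exists (Moon, 2026), is a natural next case.

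## A The Rescaled Dynamics

Set

$$
\phi=\eta\Phi,\quad \gamma=1-\phi,\quad x=\eta\varepsilon,\quad s=\eta\lambda,\quad q=\eta B,\quad R=\tfrac12\eta\Lambda,
$$

and let $u=\frac{\sqrt\eta}2\|a+b\|$ and $v=\frac{\sqrt\eta}2\|a-b\|$. Then $x=u^2-v^2-\phi$, $s=2(u^2+v^2)$ and $q=4uv$. The condition $\eta<\eta^*$ reads $\phi<1$ and $R_0<2$, and we assume it throughout.

A subscript $+$ denotes the next iterate. By (3), $u_+=|1-x|u$ and $v_+=|1+x|v$. Hence

$$
x_+=-\mu x,\qquad \mu:=s-1-x(x+\phi),\qquad s_+=(1+x^2)s-4x(x+\phi). \tag{6}
$$

The number $R$ is the larger root of $G(z)=z^2-\frac s2z+\phi x$. The other root is $\rho=\phi x/R$, so $s=2R+2\rho$.

Condition (2) implies $\eta\le\eta_1$. It gives $s_0>2\phi-1$ and $s_0^2+4\phi^2<4$, whence $\phi<0.95$. It also gives $G(\sqrt2)>2-\sqrt2-\frac12>0$ and $s_0/4<\sqrt2$, whence $R_0<\sqrt2$.

The first lemma is a quantitative form of the monotonicity found by Liang and Montúfar.

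**Lemma 1.** *We have $|\rho|\le\phi\le R$, $|\rho|\le|x|\le R$ and $q^2=4(R^2-\phi^2)(1-x^2/R^2)$. If $R<2$, then $\Delta:=R-R_+$ satisfies*

$$
\Delta\,(R-\rho_+)=\frac{(2-R)(R^2-\phi^2)}R\,x^2, \tag{7}
$$

$$
(2-R)\Big(1-\frac\phi R\Big)x^2\le\Delta\le4x^2. \tag{8}
$$

*Proof.* Since $G(\phi)=-2\phi v^2\le0\le2\phi u^2=G(-\phi)$, the roots are real and $-\phi\le\rho\le\phi\le R$. The bounds on $|x|$ follow from $\rho=\phi x/R$. The formula for $q$ follows from $G(\phi)G(-\phi)=(\phi^2-R^2)(\phi^2-\rho^2)$.

The left side of (7) is $G_+(R)$. By (6) and $G(R)=0$,

$$
G_+(R)=-\tfrac R2\,(x^2s-4x^2-4\phi x)+\phi\,(-sx+x^3+\phi x^2).
$$

Substituting $s=2R+2\phi x/R$ gives (7). If $v>0$, then $0<R-\phi\le R-\rho_+\le R+\phi$, and (8) follows. The case $v=0$ follows by continuity. ∎

Thus $R_t$ decreases to a limit $R_\infty\ge\phi$. Eliminating $s$ from (6) gives

$$
\mu=2R-1+\beta x-x^2,\qquad \beta:=\phi(2-R)/R\in[0,2-R]. \tag{9}
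$$

In particular,

$$
\text{if }|x|\le\tfrac14,\text{ then }\ \mu\ge\tfrac18\text{ for }R\ge\tfrac34\ \text{ and }\ \mu\ge\tfrac32\text{ for }R\ge\sqrt2. \tag{10}
$$

From (8) we also get

$$
\Delta\ge0.4\,(R-\phi)x^2\ \text{ if }R\le\sqrt2,\qquad 2-R_+\ge(2-R)\big(1+\tfrac14x^2\big)\ \text{ if }R\ge\sqrt2. \tag{11}
$$

**Lemma 2 (Leaving the saddle).**

*(i) If $R\le\sqrt2$, then $-0.96-\phi\le x_+\le0.96$.*

*(ii) If $u^2<\phi/625$, then $u_+\ge(1+R/2)u$.*

*(iii) If $u^2\ge\phi/625$ and $x\le0.96$, then $u_+^2\ge\phi/625$ and $s\ge R/625$.*

*Proof.* (i) By (9), $x_+=-x(2R-1-x^2)-\beta x^2$, and $0\le\beta x^2\le\phi R(2-R)\le\phi$. For $z=|x|\le R\le\sqrt2$,

$$
-\tfrac14\le-z(1-z)^2\le z(2R-1-z^2)\le2\Big(\frac{2\sqrt2-1}3\Big)^{3/2}<0.96 .
$$

(ii) We have $R=s/2-\rho\le u^2+v^2+\phi\le2(\phi+v^2-u^2)=-2x$.

(iii) If $x\le0$, then $u_+\ge u$. If $x>0$, then $u^2>\phi$ and $u_+\ge u/25$. Finally, $R\le s/2+\phi\le s/2+625u^2\le313s$. ∎

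Let $V(x)=|x|$ for $x\le0$ and $V(x)=x/(1-\phi x)$ for $0<x\le1$. This choice is in the spirit of enveloping by Möbius maps (Cull, 2007).

**Lemma 3 (Contraction).** *If $R\le1-h$ with $h>0$, then $V(x_+)\le\big(1-\frac12\min\{h,s\}\big)V(x)$.*

*Proof.* Here $|x|<1$. If $\mu\le0$, the residual keeps its sign. Since $|x+\phi|\le s/2$, (6) gives $|\mu|\le1-s/2$, and so $V(x_+)\le(1-s/2)V(x)$.

If $\mu>0$, rewrite (9) as $\mu=1+\phi x-x^2-2(1-R)(1-\rho)$.

For $x<0$ we have $\rho\le0$, so $\mu\le1-\phi|x|-2h$. Hence $V(x_+)\le\mu|x|/(1-\phi|x|)\le(1-2h)|x|$.

For $x>0$ we have $\rho\le x$ and $x^2+2h(1-x)\ge h$. So $\mu\le1+z-h$ with $z=\phi x$, and

$$
V(x_+)/V(x)=\mu(1-z)\le1-z^2-h(1-z)\le1-\tfrac34h .\qquad∎
$$

## B Crossing the Edge

In Lemmas 4 and 5, the constants depend only on a parameter $M\ge1$.

**Lemma 4 (Linearization).** *Suppose $x_m\ne0$, and $R_t\ge3/4$ and $|\mu_t|\ge1/M$ for $m\le t<n$. Then*

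$$
\Big|\log\frac{|x_n|}{|x_m|}-\sum_{t=m}^{n-1}\log(2R_t-1)\Big|\le C\Big(1+\sum_{t=m}^{n-1}x_t^2\Big).
$$

*Proof.* Write $\mu=(2R-1)(1+z)$ with $z=(\beta x-x^2)/(2R-1)$. Then $|z|\le C|x|\le 2C$ and $|1+z|\ge1/(3M)$, so

$$
\log|1+z|=\frac{\beta x}{2R-1}+O(x^2).
$$

Also $x-x_+=(1+\mu)x=2Rx+O(x^2)$. Therefore

$$
\log|\mu_t|-\log(2R_t-1)=f(R_t)(x_t-x_{t+1})+O(x_t^2),\qquad f(R)=\frac{\phi(2-R)}{2R^2(2R-1)} .
$$

The function $f$ is bounded and monotone on $[3/4,2]$, the sequence $R_t$ is monotone, and $|x_t|\le2$. Summation by parts bounds $|\sum f(R_t)(x_t-x_{t+1})|$ by a constant. ∎

Define $y=R-1$ and the energy $E=y^2+\gamma x^2$.

**Lemma 5 (The energy is conserved up to constants).** *Suppose that for $m\le t<n$,*

$$
1-\gamma/4\le R_t\le\min\{\sqrt2,\ 1+M\gamma\}\qquad\text{and}\qquad|\mu_t|\ge1/M .
$$

*Then $E_n\asymp E_m$.*

*Proof.* We may assume $x_m\ne0$. For $m\le t<n$ we have $3\gamma/4\le R_t-\phi\le(M+1)\gamma$. Lemmas 1 and 2(i) give $\rho_{t+1}\le\min\{\phi,0.96\}$. Treating $\gamma\ge0.04$ and $\gamma<0.04$ separately, we obtain $R_t-\rho_{t+1}\ge0.03$. So (7) yields

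$$
\Delta_t\asymp\gamma x_t^2 .
$$

Since $\sum\Delta_t\le R_m-\phi\le(M+1)\gamma$, it follows that $\sum_{t=m}^{n-1}x_t^2\le C$. By Lemma 4,

$$
U_t:=\gamma x_m^2\prod_{k=m}^{t-1}(2R_k-1)^2\asymp\gamma x_t^2\qquad(m\le t\le n).
$$

It therefore suffices to compare the values of $\tilde E=y^2+U$ at $m$ and $n$. By construction,

$$
U_{t+1}-U_t=4R_ty_tU_t=k_t\,y_t\Delta_t,\qquad k_t\asymp1 .
$$

Since $y_t$ decreases, $[m,n]$ splits into at most three pieces: an interval on which $y\ge0$, a single step, and an interval on which $y\le0$. Sums below run over $i\le t<j$.

*An interval $[i,j]$ with $y\ge0$.* Here $y_t^2-y_{t+1}^2$ lies between $y_t\Delta_t$ and $2y_t\Delta_t$. Thus $U_j-U_i\asymp y_i^2-y_j^2\ge0$. Adding $y_j^2+U_i$ to both sides gives $\tilde E_j\asymp\tilde E_i$.

*A single step.* We have $U_{t+1}\asymp U_t$ and $(y_t-y_{t+1})^2\le2\Delta_t\le CU_t$. Hence $\tilde E_{t+1}\asymp\tilde E_t$.

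*An interval $[i,j]$ with $y\le0$.* Here $U$ decreases, and

$$
U_i-U_j\asymp\sum|y_t|\Delta_t,\qquad y_j^2-y_i^2=2\sum|y_t|\Delta_t+\sum\Delta_t^2 .
$$

Moreover, $\sum\Delta_t^2\le CU_i\sum\Delta_t\le CU_i$. So $y_i^2\le y_j^2\le y_i^2+CU_i$ and $U_j\le U_i\le U_j+Cy_j^2$. Again $\tilde E_j\asymp\tilde E_i$. ∎

**Lemma 6 (No jumps onto the edge).** *There is an absolute $\nu\in(0,1/80]$ such that $\phi\le0.95$, $R\le\sqrt2$ and $|\mu|<\nu$ imply $R_+<1-\nu$.*

*Proof.* The set of $(\phi,u,v)$ with $0\le\phi\le0.95$ and $R\le\sqrt2$ is compact, and $\max\{|\mu|,1-R_+\}$ is continuous on it. So it suffices to show that $\mu=0$ implies $R_+<1$.

If $\mu=0$, then $x_+=0$ and $s=1+x^2+\phi x$. With $z=-x\in[-\sqrt2,\sqrt2]$, (6) gives

$$
2R_+=s_+=(1-z^2)^2+\phi z(3-z^2).
$$

For $z\le0$ this is at most $1$. For $0<z\le1.2$ it is at most

$$
2+(1-z)^2(z^2+z-1)-0.05\,z(3-z^2).
$$

The middle term is negative on $(0,0.6]$. It is at most $0.16\cdot0.44$ on $[0.6,0.8]$ and at most $0.04\cdot1.64$ on $[0.8,1.2]$. Both numbers are below $0.071$, while $0.05\,z(3-z^2)\ge0.079$ on $[0.6,1.2]$. So $s_+<2$.

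For $z>1.2$, the inequality $G(\sqrt2)\ge0$ gives

$$
z^2-1\le2\sqrt2-2-(\sqrt2-1)\phi z\le0.83-0.49\phi .
$$

Hence $s_+\le(0.83-0.49\phi)^2+1.88\phi$. This is convex in $\phi$ and below $2$ at $\phi=0$ and at $\phi=0.95$. ∎

## C Convergence Speed Phase by Phase: Proof of Theorem 2

Fix a regular trajectory and let $g=1-R_\infty$. Note that $g\le\gamma$.

### C.1 The overshoot is positive

Suppose $R_\infty\ge1$. By (8), $\Delta_t\ge(2-R_0)\gamma x_t^2$, so $x_t\to0$. No $x_t$ vanishes, since that iterate would be a minimizer with $s_t=2R_t\ge2$.

If $R_\infty>1$, then $\mu_t\to2R_\infty-1>1$, which contradicts $x_t\to0$. If $R_\infty=1$, Lemma 5 applies with $M=8$ from some time $m$ on. It gives $E_n\ge cE_m>0$ for all $n\ge m$, whereas $E_n\to0$. Therefore $g>0$.

Next we show that there is an absolute $c_1>0$ with

$$
E_t\ge c_1g^2\qquad\text{whenever }|y_t|\le\gamma/4. \tag{12}
$$

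Let $n\ge t$ be the first time with $|x_n|>1/4$ or $y_n<-\gamma/4$. By (10), Lemma 5 applies with $M=8$ up to time $n$. If $n<\infty$, then $E_n\ge\gamma^2/16\ge g^2/16$. If $n=\infty$, then $\liminf_kE_k\ge g^2$. Either way (12) follows.

Set $h=g\min\{1/4,\sqrt{c_1/2}\}$ and $\xi=\eta\sqrt{2\delta}$. Call a time *counted* if $|x_t|>\xi$, so that $N(\delta)$ is the number of counted times. Call it *large* if $|x_t|>1/4$. A *run* is a maximal interval of times within one phase that contains no large time.

We have $\log_+(R_0/\xi)\le C\ell$. Phases 1 and 2 occur only if $R_0>1$, and then $\log_+(1/\xi)\le C\ell$.

### C.2 Phase 1: $R>\sqrt2$

By (11), each large time multiplies $2-R$ by at least $65/64$. So there are at most $C\log\frac4{2-R_0}$ large times. Within a run, $|x|$ grows by at least $3/2$ per step by (10), so each run has at most $C\ell$ counted times. The phase contributes at most $C\ell\log\frac8{4-\eta\Lambda_0}$.

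### C.3 Phase 2: $1+h<R\le\sqrt2$

By (11),

$$
R_+-\phi\le(1-0.4x^2)(R-\phi),\qquad y_+\le(1-0.4x^2)\,y .
$$

Since $\gamma\le R-\phi\le\sqrt2$ in this phase, the first inequality bounds the sum of $x_t^2$ over the phase by $C\log(2/\gamma)$. The numbers of large times and of runs obey a bound of the same form.

Consider a run followed by exactly $j$ large times of the phase. By the second inequality, $y_t\ge h_j:=h(41/40)^{j-1}$ on it. Let $m$ be its first counted time, if there is one, and $n$ its last time. Lemma 4 with $M=8$ gives

$$
(n-m)h_j\le\sum_{t=m}^{n-1}\log(1+2y_t)\le C\big(\ell+\log(2/\gamma)\big).
$$

Different runs have different $j$. Summing the geometric series, the phase has at most $C(\ell+\log(2/\gamma))/g$ counted times.

If $\xi\le\gamma^{1/4}$, this is at most $C\ell/g$. Otherwise we bound the count directly by $\xi^{-2}\sum x_t^2\le C\gamma^{-1/2}\log(2/\gamma)\le C/\gamma\le C/g$. In both cases the phase contributes at most $C\ell/g$.

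### C.4 Phase 3: $|R-1|\le h$

By (12), $\gamma x_t^2\ge c_1g^2-h^2\ge c_1g^2/2$. By (11), $\Delta_t\ge0.3\gamma x_t^2\ge cg^2$. The phase therefore lasts at most $1+2h/(cg^2)\le C/g$ steps.

### C.5 Phase 4: $R<1-h$

Let $\tau$ be the first time with $R_\tau\le\sqrt2$. By Lemma 2(i), $x_t\le0.96$ for $t>\tau$, and so $|x_t|\le V(x_t)\le25|x_t|\le25R_0$.

Regularity gives $u_{\tau+1}>0$. By Lemma 2(ii), we have $u_{t_1}^2\ge\phi/625$ at some time $t_1>\tau$ with

$$
t_1-\tau\le2+\frac C{R_\infty}\log_+\frac{\Phi}{\|a_{\tau+1}+b_{\tau+1}\|^2}.
$$

By Lemma 2(iii), $s_t\ge R_\infty/625$ for all $t\ge t_1$. By Lemma 3, each step of Phase 4 from $t_1$ on multiplies $V$ by at most $1-c\min\{g,R_\infty\}$. The phase thus contributes at most $t_1-\tau+C\ell/\min\{g,R_\infty\}$.

### C.6 Closing up

By C.5, $\sum|x_t|<\infty$. So (3) shows that the iterates converge to a minimizer and that $\omega>0$. At the limit, $\eta\lambda_\infty=2R_\infty<2$, and hence $\kappa=2\min\{g,R_\infty\}>0$. The asymptotic rate follows from $\mu_t\to\eta\lambda_\infty-1$.

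Adding the four contributions gives (4). If $\eta\Lambda_0\le2\sqrt2$, then $\tau=0$ and $\|a_{\tau+1}+b_{\tau+1}\|^2=\omega_1$.

Finally, take any initialization with $\eta\le\eta_1$, $\varepsilon_0\ne0$ and $\omega_1>0$. By Lemma 2(i), $u_t>0$ for all $t$. If $x_t\ne0=x_{t+1}$, then $\mu_t=0$, and Lemma 6 gives $R_{t+1}<1$. So the trajectory is regular. Bound (5) follows from (4) and Theorem 1(b), proved next. ∎

## D Location of Convergence: Proof of Theorem 1

Convergence and $\lambda_\infty<2/\eta$ were shown in C.6. Recall that $s_\infty^2=q_\infty^2+4\phi^2$ and $q_{t+1}=|1-x_t^2|q_t$.

**Part (a).** If $R_0\le\sqrt2$, then $|x_t|\le\sqrt2$ for all $t$, so $q_t$ is nonincreasing. If $x_0q_0\ne0$, Lemma 1 gives $0<|x_0|<R_0$, so $q_1<q_0$.

For optimality, fix $r\in(\sqrt2,3/2)$ and let $\phi=(r-1)^2/(2-r)<1/2$. Start from $v_0=0$ and $u_0^2=r+\phi$. Then $x_0=R_0=r$ and $u_1^2=(r-1)^2(r+\phi)=\phi$. Thus $x_1=0$ and $R_1=\phi$.

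All sufficiently close initializations are regular. For them, Lemmas 2(iii) and 3 give $\sum_{t\ge1}x_t^2\le Cx_1^2$. So $\prod_{t\ge0}|1-x_t^2|$ tends to $r^2-1>1$ as the initialization approaches the chosen one. Every sufficiently close initialization with $v_0>0$ therefore has $\lambda_\infty>\lambda_{\rm GF}$. Since $r$ can be arbitrarily close to $\sqrt2$, the constant is optimal.

**Part (b), first estimate.** We must show $s_\infty\asymp\phi+q_1$. Since $2\phi\le s_\infty\le q_1+2\phi$, it remains to prove $s_\infty\ge cq_1$. This is clear if $\phi\ge0.03$, because $q_1\le2R_1\le2\sqrt2$.

If $\phi<0.03$, Lemma 2(i) gives $|x_t|\le0.99$ for $t\ge1$. Let $n$ be the first time $t\ge1$ with $R_t<2\phi$, possibly infinite. For $1\le t<n$, (8) gives $\Delta_t\ge x_t^2/4$. Hence $\sum_{1\le t<n}x_t^2\le6$ and $q_n\ge cq_1$. If $n=\infty$, use $s_\infty\ge q_\infty$. Otherwise use $s_\infty\ge2\phi>R_n\ge q_n/2$.

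**Part (b), second estimate.** Since $\gamma\ge1/20$ and $|s_0-2R_0|\le2|x_0|$, we have $\sqrt{E_0}\asymp|2-s_0|+|x_0|$. So we must show $g^2\asymp E_0$.

Let $n$ be the first time with $y_n<-\nu$. By Lemma 6, $|\mu_t|\ge\nu$ for $t<n-1$. Since $\nu\le\gamma/4$, Lemma 5 with $M=1/\nu$ gives $E_t\asymp E_0$ for all $t<n$.

If $n=\infty$, then $E_t\to g^2$ and we are done. If $n<\infty$, then $\nu<g\le1$ and $E_0\le3$, so we only need $E_0\ge c$. This is immediate for $n=0$. For $n\ge1$, (8) gives $\nu<|y_{n-1}|+4x_{n-1}^2$, and so $E_0\asymp E_{n-1}\ge c$.

**Part (c).** Here $R_0<1/3$ and $D=-\sum_t\log(1-x_t^2)$. Let $\Psi=s/4-\phi\log u$. Then $\eta I=\Psi_0-\Psi_{\rm GF}$, where $\Psi_{\rm GF}$ is the value at the GF limit. By (6),

$$
\Psi-\Psi_+=x^2(1-s/4)+\phi\big(x+\log(1-x)\big).
$$

We have $s\le4R_0$, $\phi\le R_0$ and $-x^2\le x+\log(1-x)\le0$. So the right side lies between $(1-2R_0)x^2$ and $x^2$. Summing, and using $(1-R_0^2)D\le\sum x_t^2\le D$, we obtain

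$$
(1-\tfrac52R_0)D\le\Psi_0-\Psi_\infty\le D .
$$

On the curve of minimizers $u^2-v^2=\phi$, differentiation gives $d\Psi/d\log q=v^2\le q/4$. The GF and GD limits lie on this curve at $q_0$ and $e^{-D}q_0$, and $q_0\le2R_0$. Hence $0\le\Psi_{\rm GF}-\Psi_\infty\le R_0D/2$, which also holds trivially if $q_0=0$. Subtracting gives $(1-3R_0)D\le\eta I\le D$. ∎

## E Random Initialization: Proof of Theorem 3

We work with $z=(u,v)$ in the positive quadrant and the map $T(z)=z_+$, ignoring null sets. We write $|\mathcal A|$ for area. The region $\{R<2\}$ lies in $\{s<6\}$, so its area is at most $C$.

The variables $u_0,v_0$ are independent, and each is $\sigma\sqrt{\eta/2}$ times a noncentral chi variable. A noncentral chi law is a Poisson mixture of central ones, whose densities are uniformly bounded by Stirling's formula. So $z_0$ has density at most $CK$.

### E.1 Jacobian and preimages

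Differentiating $((1-x)u,(1+x)v)$ gives

$$
|\det DT|=|J|,\qquad J=s-1+2\phi x+3x^2=3(1+\phi x+x^2)-G(2).
$$

If $R>\sqrt2$, then $G(\sqrt2)<0$, that is, $s>2\sqrt2+\sqrt2\phi x$. In that case

$$
J>1.82-3.42|x|+3x^2>0.8. \tag{13}
$$

A preimage of a point $(u_+,v_+)$ with $u_+v_+>0$ is determined by its residual. These residuals are exactly the zeros of

$$
F(x)=\frac{u_+^2}{(1-x)^2}-\frac{v_+^2}{(1+x)^2}-x-\phi .
$$

There are at most five zeros, and at each of them $F'(x)=J/(1-x^2)$.

### E.2 Leaving the chaotic phase

We use the transfer operator of a map with an escape region, as in Pianigiani and Yorke (1979).

**Lemma 7.** *Restrict the law of $z_0$ to $\{R_0<2\}$, and let $\tau$ be the first time with $R_\tau\le\sqrt2$. Then $\mathbb P(\tau>t)\le CK(0.96)^t$, and $z_\tau$ has density at most $CK$.*

*Proof.* Let $\mathcal U=\{\sqrt2<R<2\}$ and

$$
(\mathcal Pf)(z_+)=\sum_{z\in\mathcal U,\ Tz=z_+}\frac{f(z)}{J(z)} .
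$$

We claim that $w=e^{-AR}$ satisfies $\mathcal Pw\le0.96\,w$ on $\mathcal U$ if $A$ is a large enough absolute constant.

Fix $z_+\in\mathcal U$. By Lemma 1, all its preimages have $R>\sqrt2$, and hence $J>0$. On each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$, the derivative $F'$ therefore has the same nonzero sign at all zeros of $F$. So each interval contains at most one zero. A preimage in $\mathcal U$ contributes $e^{-A\Delta}/J$ to $\mathcal Pw/w$.

*Case $R_+\ge1.99$.* Preimages in $\mathcal U$ have $G(2)=(2-R)(2-\rho)\le0.03$. On the three intervals, $1+\phi x+x^2$ is at least $1$, $3/4$ and $2$ respectively. The contributions total at most

$$
\frac1{2.97}+\frac1{2.22}+\frac1{5.97}<0.96 .
$$

*Case $R_+<1.99$.* By (11) and $|x|\le2$, we have $\Delta\ge(2-R_+)x^2/8\ge x^2/800$. At most one preimage has $|x|\le0.1$, and by (13) it contributes less than $0.7$. The others contribute at most $3e^{-A/80000}/0.8$ in total, which is below $0.2$ for large $A$. This proves the claim.

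Let $f_t$ be the density of $z_t$ on the event $\{\tau>t\}$. Then $f_0\le CKw$ and $f_{t+1}=\mathbf 1_{\mathcal U}\mathcal Pf_t$. Hence $f_t\le CK(0.96)^t$, which gives the tail bound. By (13), the density of $z_\tau$ is at most

$$
CK+\sum_t\mathcal Pf_t\le CK+\frac5{0.8}\sum_t\|f_t\|_\infty\le CK .\qquad∎
$$

### E.3 Few points have a small overshoot

Let $\mathcal B_\zeta$ be the set of regular starting points with $R\le\sqrt2$ and $g\le\zeta$.

**Lemma 8.** *If $\phi\le0.95$, then $|\mathcal B_\zeta|\le C\zeta^2$. If $0.95<\phi<1$, then $|\mathcal B_\zeta|\le C_\phi\zeta^{c_\phi}$ for positive constants depending only on $\phi$.*

*Proof.* If $|s-2|+|x|\le\zeta$, then $u^2$ and $v^2$ lie within $\zeta$ of $(1+\phi)/2$ and $\gamma/2$. Hence

$$
\big|\{|s-2|+|x|\le\zeta\}\big|\le C\zeta^2/\sqrt\gamma. \tag{14}
$$

Together with Theorem 1(b), this proves the first claim.

Now let $\phi>0.95$, and allow constants to depend on $\phi$. We may assume $\zeta\le\gamma/200$. Along a trajectory from $\mathcal B_\zeta$, (11) gives $\Delta_t\ge0.3\gamma x_t^2$, so $\sum x_t^2\le C$.

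Let $n$ be the least time such that $|x_t|\le1/4$ for all $t\ge n$. By (10) and Lemma 5 with $M=1/\gamma$, we have $E_n\le C\zeta^2$. By (14), $z_n$ lies in a fixed set $\mathcal A_0$ of area at most $C\zeta^2$.

For $t<n$ we have $y_t\ge y_{n-1}\ge0.3\gamma/16-\zeta\ge\gamma/100$. So all but at most $C$ of the points $z_0,\dots,z_{n-1}$ lie in

$$
\mathcal Q=\{1+\gamma/100\le R\le\sqrt2,\ |x|\le\gamma/400\}.
$$

We bound two kinds of preimage of a measurable set $\mathcal A\subset\{R\le\sqrt2\}$.

*Any number of steps from within $\mathcal Q$.* On $\mathcal Q$ we have $J\ge1+2y-4|x|\ge1+\gamma/100$. The map $T$ is injective on $\mathcal Q$, because its images have $s_+\ge1.9$, so that $F'(x)\ge s_+/(1+|x|)^3-1>0$ for $|x|\le\gamma/400$. The points that reach $\mathcal A$ by such steps therefore have area at most $\sum_{k\ge0}(1+\gamma/100)^{-k}|\mathcal A|\le C|\mathcal A|$.

*One arbitrary step.* For fixed $v$, $J$ is a quartic in $u$ with leading coefficient $3$. So $\{|J|\le\theta,\ R\le\sqrt2\}$ has area at most $C\theta^{1/4}$. Since $T$ is at most five-to-one,

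$$
|T^{-1}\mathcal A\cap\{R\le\sqrt2\}|\le\inf_{\theta>0}\big(C\theta^{1/4}+5|\mathcal A|/\theta\big)\le C|\mathcal A|^{1/5}.
$$

The set $\mathcal B_\zeta$ is covered by the sets obtained from $\mathcal A_0$ by alternating these two operations at most $C$ times. This proves the second claim. ∎

### E.4 Closing up

Within $\{R\le\sqrt2\}$, the sets $\{u\le\zeta\}$ and $\{|1-x|\le\zeta\}$ have area at most $C\zeta$. Let $\phi\le0.95$. By Lemmas 7 and 8, outside an event of probability at most $\alpha$, a trajectory with $R_0<2$ is regular and satisfies

$$
\tau\le C\log\frac K\alpha,\qquad u_{\tau+1}=|1-x_\tau|\,u_\tau\ge c\Big(\frac\alpha K\Big)^2,\qquad g\ge c\Big(\frac\alpha K\Big)^{1/2}.
$$

Apply (4) to the trajectory restarted at time $\tau$, with $\omega_1=4u_{\tau+1}^2/\eta$. Use $\lambda_\infty\ge2\Phi$ and $\Lambda_\tau\le\min\{\Lambda_0,2\sqrt2/\eta\}$, and add the first $\tau$ steps. This gives the stated bound. For $0.95<\phi<1$ the argument is the same, using the second claim of Lemma 8. ∎
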